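\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\calK}{\mathcal K}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Integral ISS gains and finite cotype]{Integral input-to-state stability gains and supremum norm estimates on spaces of finite cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear systems with an unbounded control operator, input-to-state stability (ISS) with respect to $L^\infty$ is known to be equivalent to integral ISS and to ISS with respect to some Orlicz space. We study which gains and which Orlicz spaces occur when the state space has finite cotype, as Hilbert spaces and $L^p$-spaces with $p<\infty$ do. The semigroup and the input space are arbitrary. Let $\Phi$ be a Young function satisfying a growth condition of Lorentz, which admits exponential growth and excludes powers. We show that $\Phi$ is an integral ISS gain if and only if the system satisfies a supremum norm estimate with the time weight $\Phi^{-1}(1/s)$. We also construct a gain for every ISS system on such a space explicitly from its $L^\infty$-admissibility constants on short intervals. Finite cotype cannot be omitted from either result, and the characterization fails for every Young function that violates Lorentz's condition.
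\end{abstract}

\maketitle

\section{Introduction}

A stable control system should have a small state $x$ whenever the initial value $x_0$ and the input $u$ are small. What this means depends on how the input is measured. Sontag's \emph{input-to-state stability} (ISS) \cite{So89} uses the supremum norm, whereas \emph{integral input-to-state stability} (iISS) \cite{So98} asks for an estimate
\begin{equation}\label{eq:iiss}
\|x(t)\|\le\beta(\|x_0\|,t)+\theta\left(\int_0^t\mu(\|u(s)\|)\,ds\right)
\end{equation}
with comparison functions $\beta$, $\theta$ and $\mu$. We call $\mu$ an \emph{iISS gain}. It specifies which unbounded inputs the system tolerates, and the more slowly it grows, the stronger the estimate is.

We consider linear systems
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
on a Banach space $X$. If $B$ is bounded and the semigroup is exponentially stable, then $\mu(r)=r$ is a gain. For unbounded $B$, as in boundary control, even polynomial gains may fail to exist. Jacob, Nabiullin, Partington and Schwenninger \cite[Thm.~3.1]{JNPS} proved that \eqref{eq:sys} has \emph{some} iISS gain if and only if it is ISS with respect to \emph{some} Orlicz space $E_\Phi$. Their proof enlarges the given function in both directions. They also asked whether $L^\infty$-ISS implies iISS. This was confirmed for classes of analytic and diagonal systems in \cite{JSZ,JPPRS}, under geometric assumptions on $X$ by Preu{\ss}ler and Schwenninger \cite{PS}, and finally for all Banach spaces by Arora, Preu{\ss}ler and Schwenninger \cite{APS}.

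The general results in \cite{PS,APS} obtain the Young function from uniform integrability and the theorem of de la Vall\'ee Poussin, and they give no bound on its growth. Criteria for a prescribed Orlicz space have been found for special semigroups, namely diagonal \cite{JPPRS} and analytic \cite{HJS} ones.

The aim of this paper is to identify the gains for arbitrary semigroups and input spaces, assuming that $X$ has finite cotype. Our main result, Theorem~\ref{thm:main}, concerns Young functions $\Phi$ such that
\begin{equation}\tag{L}\label{L}
\int_1^\infty\frac{\Phi(r)}{\Phi(\kappa r)}\,\frac{dr}{r}<\infty\qquad\text{for some }\kappa>1 .
\end{equation}
This condition excludes powers, but it admits $\exp(r^a)$ for all $a>0$, and every Young function has a majorant that satisfies it. We show that such a $\Phi$ is an iISS gain if and only if the system is $E_\Phi$-ISS, and if and only if an estimate
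\begin{equation}\label{eq:wiss}
\|x(t)\|\le\beta(\|x_0\|,t)+C\esssup_{0<s<t}\frac{\|u(s)\|}{w_\Phi(t-s)},\qquad w_\Phi(s):=\max\{1,\Phi^{-1}(1/s)\},
\end{equation}
holds for bounded inputs. Thus, in this setting, the equivalences of \cite{JNPS} and \cite{APS} hold for each gain separately. Note that the right-hand side of \eqref{eq:iiss} does not change when the input is rearranged in time, while \eqref{eq:wiss} discounts large values of the input only just before the time $t$.

Our second result, Theorem~\ref{thm:test}, uses only the best constant $c(t)$ in the estimate $\|x(t)\|\le c(t)\|u\|_\infty$ for $x_0=0$. Suppose that the system is $L^\infty$-ISS, that $X$ has cotype $q$, and that $\Phi(r)/r^p$ is eventually nondecreasing for some $p>q$. Then $\Phi$ is a gain whenever $c(1/\Phi(r))$ is integrable at infinity, while $c(1/\Phi(r))=O(1/r)$ is necessary. This gives a formula for a gain in terms of $c$. Table~\ref{tab} summarizes the situation.

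\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c}
 & $X$ arbitrary & $X$ of finite cotype\\ \hline\hline
some gain exists & $\iff L^\infty$-ISS \cite{APS} & $\iff L^\infty$-ISS \cite{APS}\\ \hline
$\Phi$ is a gain & $\iff L_\Phi$-ISS & $\iff E_\Phi$-ISS\\ \hline
$\Phi$ with \eqref{L} is a gain & $\Longrightarrow$ \eqref{eq:wiss}, not conversely & $\iff$ \eqref{eq:wiss}\\ \hline
a decay rate of $c$ yields a gain & not in general & yes\\ \hline
\end{tabular}
\medskip
\caption{iISS gains of the system \eqref{eq:sys}; $\Phi$ is a Young function.}\label{tab}
\end{table}

Section~\ref{sec:2} contains the definitions. There we also show, for all Banach spaces and without a $\Delta_2$-condition, that $\Phi$ is a gain exactly if the system is $L_\Phi$-ISS. This step adapts the separability argument of \cite{APS}.

In Section~\ref{sec:3} we prove the two main theorems. The key estimate, Lemma~\ref{lem:spread}, bounds the effect of an input that is supported on a small set of arbitrary shape. It uses random translations, an idea taken from Stein's maximal principle \cite{Stein}, and it is related to Pisier's factorization theorem \cite{Pisier}. That factorization theory is relevant to admissibility was noted in \cite[Rem.~2.5]{PS}. For Hilbert spaces $X$ and $U$, estimates of a similar type can be derived from Plancherel's theorem, as in \cite{Zwart}. Admissibility with power weights in time was studied for analytic semigroups in \cite{HK}.

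Section~\ref{sec:4} treats groups and transport equations. For left-invertible semigroups on spaces of cotype $q$, we show that $L^\infty$-ISS implies $L^p$-ISS for all $p>q$. We then show that the hypotheses of the main theorems cannot be dropped. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} lists the questions that remain. The appendix collects the facts on Young functions and Banach spaces that we use.

\section{Stability notions and their gains}\label{sec:2}

\subsection{Setting and definitions}
Let $X$ and $U$ be Banach spaces, let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, and let $B\in\mathcal L(U,X_{-1})$. Here $X_{-1}$ is the extrapolation space, on which the extended semigroup $(T_{-1}(t))_{t\ge0}$ has the generator $A_{-1}$. We write $\Sigma(A,B)$ for the system \eqref{eq:sys}. For large $k\in\N$, the operators $R_k=k(k-A_{-1})^{-1}$ satisfy
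\begin{equation}\label{eq:Rk}
R_k\in\mathcal L(X_{-1},X)\qquad\text{and}\qquad \lim_{k\to\infty}\|R_kx-x\|=0\quad\text{for }x\in X.
\end{equation}

Inputs defined on an interval are extended by zero. For an integrable $u$ with bounded support in $[0,\infty)$ we put
\[
Ju=\int_0^\infty T_{-1}(s)Bu(s)\,ds .
\]
The operator $J$ is bounded from $L^1(0,t;U)$ to $X_{-1}$ for each $t>0$, and
\begin{equation}\label{eq:shift}
J\big(u(\cdot-\tau)\big)=T_{-1}(\tau)Ju,\qquad\tau\ge0 .
\end{equation}
The mild solution of \eqref{eq:sys} is $x(t)=T(t)x_0+J\big(u(t-\cdot)\chi_{(0,t)}\big)$. Thus small values of $s$ in the definition of $J$ correspond to the most recent part of the input.

We use the standard comparison classes $\calK$, $\calK_\infty$ and $\mathcal{KL}$, see \cite{JNPS}. The Orlicz spaces $E_\Phi\subseteq L_\Phi$, their norm $\|\cdot\|_\Phi$ and the modular $\rho(u)=\int\Phi(\|u(s)\|)\,ds$ are recalled in the appendix. The letter $Z$ stands for one of $L^p$, $E_\Phi$ and $L_\Phi$.

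\begin{definition}
Each of the following estimates is required for all $t\ge0$ and $x_0\in X$, and includes the requirement that $x(t)\in X$.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma(A,B)$ is \emph{$Z$-ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\calK_\infty$ such that $\|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_{Z(0,t;U)})$ for all $u\in Z(0,t;U)$.
\item A function $\mu\in\calK$ is an \emph{iISS gain} of $\Sigma(A,B)$ if there are $\beta\in\mathcal{KL}$ and $\theta\in\calK_\infty$ such that \eqref{eq:iiss} holds for all $u\in L^\infty(0,t;U)$.
\item For a Young function $\Phi$, the system is \emph{$\Phi$-weighted ISS} if there are $\beta\in\mathcal{KL}$ and $C>0$ such that \eqref{eq:wiss} holds for all $u\in L^\infty(0,t;U)$.
\end{enumerate}
\end{definition}

A system is $L^\infty$-iISS in the sense of \cite{JNPS} precisely if it has an iISS gain. It is called \emph{$Z$-admissible} if $J$ maps $Z(0,1;U)$ into $X$, and this map is then bounded by the closed graph theorem. For an $L^\infty$-ISS system we set
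\[
c(t)=\|J\|_{\mathcal L(L^\infty(0,t;U),X)},\qquad M=\sup_{t\ge0}\|T(t)\| .
\]
The function $c$ is nondecreasing and bounded.

\subsection{Relations between the notions}
We start from the following known facts.

\begin{lemma}[{\cite[Sec.~2.2]{JNPS}}]\label{lem:known}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Sigma(A,B)$ is $Z$-ISS if and only if it is $Z$-admissible and the semigroup is exponentially stable.
\item A function $\mu\in\calK$ is an iISS gain if and only if $\Sigma(A,B)$ is $L^\infty$-ISS and there is $\theta\in\calK_\infty$ with $\|Ju\|\le\theta\big(\int_0^1\mu(\|u(s)\|)\,ds\big)$ for all $u\in L^\infty(0,1;U)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tests}
Let $\Phi$ be a Young function.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma(A,B)$ is $E_\Phi$-ISS if and only if it is $L^\infty$-ISS and
\begin{equation}\label{eq:O}
\sup\{\|Ju\| : u\in L^\infty(0,1;U),\ \rho(u)\le1\}<\infty .
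\end{equation}
\item $\Sigma(A,B)$ is $\Phi$-weighted ISS if and only if it is $L^\infty$-ISS and
\begin{equation}\label{eq:W}
W:=\sup\{\|Ju\| : u\in L^\infty(0,1;U),\ \|u(s)\|\le w_\Phi(s)\text{ a.e.}\}<\infty .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases necessity is immediate; for (ii) note that $w_\Phi\ge1$. If \eqref{eq:O} holds, then the restriction of $J$ to $L^\infty(0,1;U)$ extends to a bounded operator from $E_\Phi(0,1;U)$ to $X$. The extension equals $J$, because both are continuous into $X_{-1}$. Now apply Lemma~\ref{lem:known}(i).

If \eqref{eq:W} holds and $v\in L^\infty(0,t;U)$, then splitting $v$ at $s=1$ gives
\[
\|Jv\|\le\Big(W+w_\Phi(1)\sup_{\tau>0}c(\tau)\Big)\esssup_{0<s<t}\frac{\|v(s)\|}{w_\Phi(s)} .
\]
With $v=u(t-\cdot)$ and exponential stability, this yields \eqref{eq:wiss}.
\end{proof}

The next result is a version of \cite[Thms.~3.1 and 3.2]{JNPS} in which the Young function is kept fixed. The function $\theta_0$ in its proof comes from \cite{JNPS}, and the use of separability follows \cite[Lem.~2.3]{APS}.

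\begin{proposition}\label{prop:same}
For a Young function $\Phi$, consider the statements
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ is an iISS gain of $\Sigma(A,B)$,
\item $\Sigma(A,B)$ is $L_\Phi$-ISS,
\item $\Sigma(A,B)$ is $E_\Phi$-ISS.
\end{enumerate}
Then (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii). If $X$ has no subspace isomorphic to $c_0$, in particular if $X$ has finite cotype, then all three are equivalent.
\end{proposition}

\begin{proof}
(i) $\Rightarrow$ (ii): Let $u\in L_\Phi(0,1;U)$. After scaling we have $\rho(u)<\infty$. Put $u_n=u\chi_{\{\|u\|\le n\}}$. For $m>n$,
\[
\|Ju_m-Ju_n\|\le\theta(\rho(u-u_n)),
\]
and the right-hand side tends to $0$ as $n\to\infty$. So $(Ju_n)$ converges in $X$. It converges to $Ju$ in $X_{-1}$, whence $Ju\in X$. Lemma~\ref{lem:known} gives (ii).

The implication (ii) $\Rightarrow$ (iii) is trivial. To finish the proof, we assume that (iii) holds and (i) fails, and we show that $X$ contains $c_0$ and that (ii) fails.

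Let $C$ be the norm of $J\colon E_\Phi(0,1;U)\to X$ and put
\[
\theta_0(\alpha)=\sup\{\|Ju\| : u\in L^\infty(0,1;U),\ \rho(u)\le\alpha\}\le C(1+\alpha).
\]
If $\theta_0(\alpha)$ tended to $0$ as $\alpha\searrow0$, then $\alpha\mapsto\alpha+\int_1^2\theta_0(\alpha r)\,dr$ would be a majorant of $\theta_0$ in $\calK_\infty$, and (i) would hold. Hence there are $\varepsilon>0$ and $u_n\in L^\infty(0,1;U)$, $n\ge1$, with $\rho(u_n)\le2^{-n}$ and $\|Ju_n\|\ge3\varepsilon$.

Choose $\eta>0$ with $\eta c(1)\le\varepsilon$ and let $S_n=\{\|u_n\|>\eta\}$. Then $\|J(u_n\chi_{S_n})\|\ge2\varepsilon$ and $|S_n|\le2^{-n}/\Phi(\eta)$. For fixed $n$ we have
\[
\|J(u_n\chi_F)\|\le \frac{C\|u_n\|_\infty}{\Phi^{-1}(1/|F|)}\to0\qquad\text{as }|F|\to0 .
\]
After passing to a subsequence, we may therefore assume that $\|J(u_n\chi_F)\|\le\varepsilon$ whenever $|F|\le\sum_{k>n}|S_k|$. Let $v_n$ be the restriction of $u_n$ to $S_n\setminus\bigcup_{k>n}S_k$. These functions have disjoint supports, $\|Jv_n\|\ge\varepsilon$ and $\sum_n\rho(v_n)\le1$. Thus $\|\sum_na_nv_n\|_\Phi\le\|a\|_\infty$ for all $a\in\ell^\infty$. Consequently,
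\[
\Gamma a=J\Big(\sum_na_nv_n\Big)
\]
defines a bounded operator from $c_0$ to $X$ with $\|\Gamma e_n\|\ge\varepsilon$. By Theorem~\ref{thm:ros}, $X$ contains $c_0$.

If (ii) held, the same formula would define a bounded operator $\Gamma\colon\ell^\infty\to X$. The series $\sum_na_nv_n$ converges in $L^1$. Hence $\Gamma a$ lies in the closed linear span $V$ of the vectors $Jv_n$ in $X_{-1}$, which is separable. By \eqref{eq:Rk}, the range of $\Gamma$ is contained in the closure in $X$ of $\bigcup_kR_kV$, so it is separable in $X$. But by Theorem~\ref{thm:ros} it contains a copy of $\ell^\infty$, a contradiction.
\end{proof}

\section{iISS gains from the viewpoint of supremum norms}\label{sec:3}

We now describe gains by estimates that involve only supremum norms of the input. The following two theorems are the main results of the paper.

\begin{theorem}\label{thm:main}
Let $X$ have finite cotype and let $\Phi$ be a Young function satisfying \eqref{L}. Then the following are equivalent.
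\begin{enumerate}[label=(\roman*)]
\item $\Phi$ is an iISS gain of $\Sigma(A,B)$,
\item $\Sigma(A,B)$ is $L_\Phi$-ISS,
\item $\Sigma(A,B)$ is $E_\Phi$-ISS,
\item $\Sigma(A,B)$ is $\Phi$-weighted ISS.
\end{enumerate}
\end{theorem}

The second theorem does not need \eqref{L}, and it covers powers above the cotype.

\begin{theorem}\label{thm:test}
Let $X$ have cotype $q$, let $q<p<\infty$, and let $\Sigma(A,B)$ be $L^\infty$-ISS.
\begin{enumerate}[label=(\roman*)]
\item Let $\Phi$ be a Young function such that $\Phi(r)/r^p$ is nondecreasing for large $r$. If
\begin{equation}\label{eq:test}
\int_1^\infty c\Big(\frac1{\Phi(r)}\Big)\,dr<\infty,
\end{equation}
then $\Sigma(A,B)$ is $E_\Phi$-ISS and $\Phi$ is an iISS gain.
\item If a Young function $\Phi$ is an iISS gain, then $c(1/\Phi(r))=O(1/r)$ as $r\to\infty$.
\item There are numbers $s_j>0$ with $c(s_j)\le4^{-j}$, $j\ge1$. For any such choice, the conclusion of (i) holds for
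\begin{equation}\label{eq:formula}
\Phi(r)=r^p\Big(1+\sum_{j\ge1}\frac{\max\{r-2^{j-1},0\}}{s_j}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{rem}\label{rem:rates}
Let $X$ have cotype $q$, let $\Sigma(A,B)$ be $L^\infty$-ISS and let $\alpha>0$. If $c(t)=O(t^\alpha)$ as $t\searrow0$, then Theorem~\ref{thm:test} shows that the system is $L^p$-ISS for every $p>\max\{q,1/\alpha\}$. Conversely, $L^p$-ISS implies $c(t)=O(t^{1/p})$. So the system is $L^p$-ISS for some $p<\infty$ if and only if $c(t)=O(t^\alpha)$ for some $\alpha>0$.

Similarly, if $c(t)=O(|\log t|^{-\alpha})$ and $a>1/\alpha$, then every Young function that equals $\exp(r^a)$ for large $r$ is a gain. Conversely, such a gain forces $c(t)=O(|\log t|^{-1/a})$.
\end{rem}

We prove both theorems at the end of the section, after two lemmas. The constant $C_q$ is that of \eqref{eq:cotype}.

\begin{lemma}\label{lem:spread}
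Let $X$ have cotype $q$, let $\Sigma(A,B)$ be $L^\infty$-ISS and put $K=4MC_q$. Let $0<a<b$, and suppose that $u\in L^\infty(0,b;U)$ vanishes outside a measurable set $F\subseteq(a,b]$. Then
\[
\|Ju\|\le K\,c(b)\Big(\frac{|F|}{a}\Big)^{1/q}\|u\|_\infty .
\]
\end{lemma}

\begin{proof}
We place about $a/|F|$ random translates of $u$ in $(0,b)$, delete their overlaps, and compensate for the deletion on average.

We may assume that $\|u\|_\infty=1$ and that $F$ is a Borel set with $|F|>0$. Let $N=\lfloor a/(2|F|)\rfloor+1$. For $s>0$ define
\[
\pi(s)=\frac1a\int_0^a\chi_F(s+\sigma)\,d\sigma,\qquad g(s)=(1-\pi(s))^{N-1},
\]
where $g=1$ if $N=1$. Since $0\le\pi\le\min\{1,|F|/a\}$, Bernoulli's inequality gives $g\ge1-(N-1)|F|/a\ge1/2$. For $\tau\in[0,a]^N$ and $1\le i\le N$ put
\[
v_i^\tau(s)=\frac{u(s+\tau_i)}{g(s)}\prod_{k\ne i}\big(1-\chi_F(s+\tau_k)\big),\qquad s>0 .
\]
If $v_i^\tau(s)\ne0$, then $i$ is the only index with $s+\tau_i\in F$. So for fixed $\tau$ the functions $v_1^\tau,\dots,v_N^\tau$ have disjoint supports in $(0,b]$, and they are bounded by $2$. Therefore $\|\sum_i\pm Jv_i^\tau\|\le2c(b)$ for every choice of signs. H\"older's inequality and \eqref{eq:cotype} give
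\begin{equation}\label{eq:sum}
\sum_{i=1}^N\|Jv_i^\tau\|\le2C_q\,c(b)\,N^{1-1/q}.
\end{equation}

Let $\E$ denote the average over $\tau\in[0,a]^N$. For $s\in F$, integrating first over the variables $\tau_k$ with $k\ne i$ yields
\[
\E\,v_i^\tau(s-\tau_i)=u(s)\,\frac1a\int_0^a\frac{(1-\pi(s-\tau_i))^{N-1}}{g(s-\tau_i)}\,d\tau_i=u(s).
\]
For $s\notin F$, both $v_i^\tau(s-\tau_i)$ and $u(s)$ vanish. By Fubini's theorem in $X_{-1}$ and \eqref{eq:shift},
\begin{equation}\label{eq:avg}
Ju=\E\,J\big(v_i^\tau(\cdot-\tau_i)\big)=\E\,T(\tau_i)Jv_i^\tau,\qquad 1\le i\le N .
\end{equation}

We check that the last average is a Bochner integral in $X$. Translation is continuous in $L^1$ and all factors of $v_i^\tau$ are uniformly bounded, so $\tau\mapsto v_i^\tau$ is continuous into $L^1(0,b;U)$. By \eqref{eq:Rk}, the bounded $X$-valued map $\tau\mapsto Jv_i^\tau$ is the pointwise limit of the continuous maps $\tau\mapsto R_kJv_i^\tau$. Hence it is strongly measurable in $X$, and so is $\tau\mapsto T(\tau_i)Jv_i^\tau$.

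We may thus take norms in \eqref{eq:avg}, sum over $i$ and use \eqref{eq:sum}. This gives
\[
N\|Ju\|\le M\,\E\sum_{i=1}^N\|Jv_i^\tau\|\le2MC_q\,c(b)\,N^{1-1/q}.
\]
The claim follows from $N\ge a/(2|F|)$.
\end{proof}

By Remark~\ref{rem:norm}, it suffices to consider Young functions with $\Phi(1)=1$. For these we use the notation
\begin{equation}\label{eq:tj}
t_j=\frac1{\Phi(2^j)},\qquad I_j=(t_{j+1},t_j],\qquad j\ge0 .
\end{equation}
The intervals $I_j$ partition $(0,1]$, and $2^j\le w_\Phi\le2^{j+1}$ on $I_j$. The next lemma controls the part of an input that exceeds a fixed multiple of $w_\Phi$.

\begin{lemma}\label{lem:cut}
Let $X$, $\Sigma(A,B)$ and $K$ be as in Lemma~\ref{lem:spread}. Let $\Phi$ be a Young function with $\Phi(1)=1$, let $n\ge0$ be an integer, and let $u\in L^\infty(0,1;U)$ satisfy $\rho(u)\le1$. Then there is $v\in L^\infty(0,1;U)$ such that $\|v(s)\|\le2^{j+1+n}$ on $I_j$ for all $j\ge 0$, and
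\begin{equation}\label{eq:cut}
\|Ju-Jv\|\le4K\sum_{j\ge0}2^jc(t_j)\sum_{l\ge n}2^l\Big(\frac{t_{j+1+l}}{t_{j+1}}\Big)^{1/q}.
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge0$ and $l\ge n$ let
\[
F_{j,l}=\{s\in I_j : 2^{j+1+l}<\|u(s)\|\le2^{j+2+l}\}.
\]
These sets are disjoint, and only finitely many have positive measure because $u$ is bounded. The function $v=u-\sum_{j,l}u\chi_{F_{j,l}}$ satisfies the required pointwise bound. From $\rho(u)\le1$ we get $|F_{j,l}|\le t_{j+1+l}$. Lemma~\ref{lem:spread} with $a=t_{j+1}$ and $b=t_j$ gives
\[
\|J(u\chi_{F_{j,l}})\|\le K\,c(t_j)\Big(\frac{t_{j+1+l}}{t_{j+1}}\Big)^{1/q}2^{j+2+l}.
\]
Summing over $j$ and $l$ proves \eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\Phi(1)=1$. Statements (i), (ii) and (iii) are equivalent by Proposition~\ref{prop:same}.

(iii) $\Rightarrow$ (iv): By Lemma~\ref{lem:L}, $w_\Phi\in L_\Phi(0,1)$. Every input in \eqref{eq:W} satisfies $\|u\|_\Phi\le\|w_\Phi\|_{L_\Phi(0,1)}$. So $W<\infty$, and Lemma~\ref{lem:tests}(ii) applies.

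(iv) $\Rightarrow$ (iii): By Lemma~\ref{lem:tests}(ii), the system is $L^\infty$-ISS and $W<\infty$. Since $w_\Phi\ge2^j$ on $(0,t_j]$, we have $2^jc(t_j)\le W$ for all $j$. Let $X$ have cotype $q$. By Lemma~\ref{lem:L} there is $n$ such that
\[
D:=\sum_{j\ge0}\sum_{l\ge n}2^l\Big(\frac{t_{j+l}}{t_j}\Big)^{1/q}<\infty .
\]
Let $u\in L^\infty(0,1;U)$ with $\rho(u)\le1$, and take $v$ from Lemma~\ref{lem:cut}. Then $\|v(s)\|\le2^{n+1}w_\Phi(s)$, and hence
\[
\|Ju\|\le\|Jv\|+\|Ju-Jv\|\le(2^{n+1}+4KD)\,W .
\]
By Lemma~\ref{lem:tests}(i), the system is $E_\Phi$-ISS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(i) We may assume that $\Phi(1)=1$. For $j\ge1$ and $r\in[2^{j-1},2^j]$ we have $c(t_j)\le c(1/\Phi(r))$. So \eqref{eq:test} implies
\[
S:=\sum_{j\ge0}2^jc(t_j)<\infty .
\]
If $v\in L^\infty(0,1;U)$ and $\|v(s)\|\le2^{j+1}$ on each $I_j$, then for every $m$,
\[
\|Jv\|\le\sum_{j<m}2^{j+1}c(t_j)+c(t_m)\|v\|_\infty .
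\]
Letting $m\to\infty$ we obtain, without any use of cotype,
\begin{equation}\label{eq:2S}
\|Jv\|\le2S .
\end{equation}

The assumption on $\Phi$ gives $t_{j+1}\le2^{-p}t_j$ for all but finitely many $j$. Hence there is $C$ with $t_{j+l}/t_j\le C2^{-pl}$ for all $j,l\ge0$. Let $u\in L^\infty(0,1;U)$ with $\rho(u)\le1$. Lemma~\ref{lem:cut} with $n=0$ and \eqref{eq:2S} yield
\[
\|Ju\|\le\Big(2+4KC^{1/q}\sum_{l\ge0}2^{l(1-p/q)}\Big)S,
\]
which is finite because $p>q$. Now apply Lemma~\ref{lem:tests}(i) and Proposition~\ref{prop:same}.

(ii) Apply \eqref{eq:iiss} with $x_0=0$, $t=1/\Phi(r)$ and $\|u\|_\infty\le r$. This gives $r\,c(1/\Phi(r))\le\theta(1)$.

(iii) Every $L^\infty$-admissible system satisfies $c(t)\to0$ as $t\searrow0$ by \cite[Rem.~2.2(b)]{APS}, so the numbers $s_j$ exist. The sum in \eqref{eq:formula} is locally finite. Both factors of $\Phi$ are nonnegative, nondecreasing and convex. It follows that $\Phi$ is a Young function and that $\Phi(r)/r^p$ is nondecreasing. For $r\ge2^j$ we have $\Phi(r)\ge1/s_j$. Thus the integral of $c(1/\Phi(r))$ over $[2^j,2^{j+1}]$ is at most $2^{-j}$, and (i) applies.
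\end{proof}

\section{Stability of groups and transport systems}\label{sec:4}

If the semigroup is left-invertible, Lemma~\ref{lem:spread} also controls the most recent part of the input. Polynomial gains then always exist.

\begin{theorem}\label{thm:group}
Let $X$ have cotype $q<\infty$, and suppose that $\|T(a)x\|\ge\delta\|x\|$ for some $a,\delta>0$ and all $x\in X$. If $\Sigma(A,B)$ is $L^\infty$-ISS, then it is $L^p$-ISS for every $p>q$.
\end{theorem}

\begin{rem}
For Hilbert spaces $X$ and $U$ this is known, even with $p=2$, see \cite{JPPRS}. Theorem~\ref{thm:group} allows every state space of finite cotype and every input space.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
For $t\le1$ and $u\in L^\infty(0,t;U)$, \eqref{eq:shift} and Lemma~\ref{lem:spread} give
\[
\delta\|Ju\|\le\|J(u(\cdot-a))\|\le K\,c(a+1)\,(t/a)^{1/q}\|u\|_\infty .
\]
So $c(t)=O(t^{1/q})$, and Remark~\ref{rem:rates} applies.
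\end{proof}

We turn to the role of cotype. Let $Y$ be a Banach space and $\T=\R/\mathbb Z$. On $X=L^2(\T;Y)$ we consider the exponentially stable transport group
\begin{equation}\label{eq:rot}
(T(t)x)(\xi)=e^{-t}x(\xi-t).
\end{equation}
The construction below uses kernels that are concentrated on small sets but have little mass on short intervals. The Cantor measure serves a similar purpose in \cite[Ex.~4.2]{APS}, for continuous inputs.

\begin{theorem}\label{thm:sharp}
Let $Y$ be infinite-dimensional and let $q=q_Y\in[2,\infty]$ be the infimum of its cotypes. Let $\Phi$ be a Young function, and if $q<\infty$, assume that $\liminf_{r\to\infty}\Phi(r)/r^q=0$. Then there is a control operator $B$ with scalar input for the group \eqref{eq:rot} such that $\Sigma(A,B)$ is $L^\infty$-ISS with $c(t)=O(t\log(1/t))$ as $t\searrow0$, but is not $E_\Phi$-ISS. In particular, $\Phi$ is not an iISS gain.
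\end{theorem}

\begin{proof}
We read $1/q$ as $0$ if $q=\infty$. Fix $n\in\N$ and take $y_1,\dots,y_n\in Y$ from Theorem~\ref{thm:MP}. Partition $\T$ into the sets
\[
G_j=\Big\{\xi : 2^n\xi \bmod 1\in\Big[\frac{j-1}n,\frac jn\Big)\Big\},\qquad1\le j\le n .
\]
Put $b_n=n^{1-1/q}\sum_j\chi_{G_j}y_j\in X$, and let $J_n$ be the operator $J$ for $B=b_n$. For $u\in L^\infty(0,1)$,
\[
(J_nu)(\xi)=n^{1-1/q}\sum_{j=1}^na_j(\xi)y_j,\qquad a_j(\xi)=\int_0^1e^{-s}\chi_{G_j}(\xi-s)u(s)\,ds .
\]

We first bound $J_n$ from above. Let $t\le1$ and $|u|\le\chi_{(0,t)}$. Every interval of length $2^{-n}$ meets $G_j$ in a set of measure $2^{-n}/n$. Therefore $|a_j(\xi)|\le\min\{t,(t+2^{-n})/n\}$, and
\begin{equation}\label{eq:up}
\|J_nu\|\le4\min\{nt,\,t+2^{-n}\}\le8t\log_2(2/t).
\end{equation}
For the last step, use the first entry of the minimum if $t<2^{-n}$, and the second otherwise.

Next let $u_n$ be the characteristic function of $G_1$, regarded as a subset of $(0,1)$. For this input, the numbers $a_j(\xi)$ are nonnegative, at most two of them are nonzero, and their sum is at least $1/(en)$. Hence
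\begin{equation}\label{eq:low}
\|J_nu_n\|\ge\frac{n^{-1/q}}{2e},\qquad\text{while}\qquad\|u_n\|_\Phi=\frac1{\Phi^{-1}(n)} .
\end{equation}

Since $J_n\chi_{(0,1)}=A^{-1}(T(1)-I)b_n=(e^{-1}-1)A^{-1}b_n$, estimate \eqref{eq:up} shows that $(b_n)$ is bounded in $X_{-1}$. For $\lambda\in\ell^1$ we may thus define $B_\lambda=\sum_n\lambda_nb_n\in X_{-1}$. The corresponding operator is $J^\lambda=\sum_n\lambda_nJ_n$. By \eqref{eq:up}, $\Sigma(A,B_\lambda)$ is $L^\infty$-ISS, with $c(t)\le8\|\lambda\|_1t\log_2(2/t)$ for $t\le1$.

Suppose that all these systems were $E_\Phi$-ISS. Consider the bounded operators $\lambda\mapsto J^\lambda u$ from $\ell^1$ to $X$, indexed by the functions $u\in L^\infty(0,1)$ with $\|u\|_\Phi\le1$. They would be pointwise bounded, hence uniformly bounded. By \eqref{eq:low}, there would be $C$ with $\Phi^{-1}(n)\le Cn^{1/q}$ for all $n$. For $q=\infty$ this is impossible. For $q<\infty$, the choice $n=\lceil\Phi(r)\rceil$ gives $r^q\le C^q(\Phi(r)+1)$ for all $r>0$, contrary to the assumption on $\Phi$. So some $B_\lambda$ has the required properties. The last assertion follows from Proposition~\ref{prop:same}.
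\end{proof}

\begin{corollary}\label{cor:cotype}
Let $\Phi$ satisfy \eqref{L} and let $Y$ be a Banach space. Statements (i) and (iv) of Theorem~\ref{thm:main} are equivalent for all systems on $L^2(\T;Y)$ if and only if $Y$ has finite cotype.
\end{corollary}

\begin{proof}
If $Y$ has finite cotype, then so has $L^2(\T;Y)$, and Theorem~\ref{thm:main} applies. Otherwise, assume $\Phi(1)=1$ and take the system of Theorem~\ref{thm:sharp}, for which (i) fails. By \eqref{eq:fast} we have $t_j=O(4^{-j})$, so that $\sum_j2^jc(t_j)<\infty$. Now \eqref{eq:2S} shows that $W<\infty$, and (iv) holds.
\end{proof}

\begin{rem}
For $Y=c_0$, Theorem~\ref{thm:sharp} shows that no Young function is a common gain of all $L^\infty$-ISS systems with $c(t)=O(t\log(1/t))$. So Theorem~\ref{thm:test}(iii) has no analogue on general Banach spaces. For $Y=\ell^q$ with $2\le q<\infty$, and $\Phi(r)=r^p$ with $1<p<q$, we obtain a system on a space of cotype $q$ that satisfies \eqref{eq:test} but is not $L^p$-ISS. So the threshold $q$ in Theorems~\ref{thm:test}(i) and~\ref{thm:group} cannot be lowered.
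\end{rem}

It remains to discuss \eqref{L}. Let $f\in L^1(0,1)$ be positive and nonincreasing. We consider the boundary control system
\begin{equation}\label{eq:transport}
x_t(\xi,t)=-x_\xi(\xi,t),\qquad x(0,t)=u(t),\qquad \xi\in(0,1),
\end{equation}
on the space $X=L^1((0,1),f(\xi)\,d\xi)$, which has cotype $2$. That is, $(T(t))_{t\ge0}$ is the nilpotent right shift, which is a contraction semigroup on $X$, and $B=-A_{-1}\chi_{(0,1)}$. For $0\le a<b\le1$ we have
\[
J\chi_{(a,b)}=T(a)\chi_{(0,1)}-T(b)\chi_{(0,1)}=\chi_{(a,b)} .
\]
By linearity and dominated convergence, $Ju=u$ for all $u\in L^\infty(0,1)$. So the system is $L^\infty$-ISS, and
\begin{equation}\label{eq:tr}
\|Ju\|=\int_0^1|u|f\,ds,\qquad W=\int_0^1w_\Phi f\,ds,\qquad c(t)=\int_0^tf\,ds\quad(t\le1).
\end{equation}

\begin{proposition}\label{prop:L}
If a Young function $\Phi$ violates \eqref{L}, then there is a weight $f$ such that the system \eqref{eq:transport} has the iISS gain $\Phi$ but is not $\Phi$-weighted ISS.
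\end{proposition}

\begin{proof}
Assume that $\Phi(1)=1$. By Lemma~\ref{lem:L}, $\int_0^1\Phi(2^{-n}w_\Phi)\,ds=\infty$ for every $n\ge1$. By continuity and monotone convergence, there is $h_n>0$ such that the function $g_n=\min\{2^{-n}w_\Phi,h_n\}$ on $(0,1)$ satisfies $\rho(g_n)=1$.

Put $f_n=\Phi(g_n)/g_n$. Since $\Phi(r)/r$ is nondecreasing, $f_n$ is positive and nonincreasing. Distinguishing the cases $r\le g_n(s)$ and $r>g_n(s)$, we also get
\[
rf_n(s)\le\Phi(g_n(s))+\Phi(r),\qquad r\ge0 .
\]
Hence $f=\sum_{n\ge1}2^{-n}f_n$ satisfies $\int_0^1|u|f\,ds\le1+\rho(u)$ for all $u\in L^\infty(0,1)$. In particular $f\in L^1(0,1)$. By \eqref{eq:tr}, Lemma~\ref{lem:tests}(i) and Proposition~\ref{prop:same}, $\Phi$ is a gain. On the other hand,
\[
W=\sum_{n\ge1}\int_0^12^{-n}w_\Phi f_n\,ds\ge\sum_{n\ge1}\rho(g_n)=\infty . \qedhere
\]
\end{proof}

\begin{rem}
If $\Phi(1)=1$, then \eqref{eq:tr} and Fubini's theorem show that the integral in \eqref{eq:test} equals $\int_0^1(w_\Phi-1)f\,ds$. By Theorem~\ref{thm:main}, the test \eqref{eq:test} is therefore necessary and sufficient for the systems \eqref{eq:transport}, whenever $\Phi$ satisfies \eqref{L}.
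\end{rem}

\section{Examples}\label{sec:ex}

\begin{example}
We return to the parabolic diagonal systems of \cite[Sec.~4]{JNPS}, with real eigenvalues. Let $X=\ell^q$ with $1\le q<\infty$, let $Ae_n=-\lambda_ne_n$ with $\lambda_n\ge1$, and let $B=(b_n)$ with $(b_n/\lambda_n)\in\ell^q$. This system is $L^\infty$-ISS by \cite[Thm.~4.1]{JNPS}.

Let $\Phi$ satisfy \eqref{L}. By monotone convergence, $W$ is the $\ell^q$-norm of the sequence $\big(b_n\int_0^1e^{-\lambda_ns}w_\Phi(s)\,ds\big)_n$. For $\lambda\ge1$ we have
\[
(1-e^{-1})\,\Phi^{-1}(\lambda)\le\lambda\int_0^1e^{-\lambda s}w_\Phi(s)\,ds\le\|w_\Phi\|_{L_\Phi(0,1)}\,\Phi^{-1}(\lambda).
\]
The first inequality follows by integrating only over $(0,1/\lambda)$, and the second from Jensen's inequality. So $\Phi$ is a gain if and only if
\[
\sum_n\Big|\frac{b_n}{\lambda_n}\,\Phi^{-1}(\lambda_n)\Big|^q<\infty .
\]
In \cite[Ex.~5.2]{JNPS} one has $q=2$, $\lambda_n=2^n$ and $b_n=2^n/n$. For this system, a Young function that equals $\exp(r^a)$ for large $r$ is a gain exactly if $a>2$. Exponential Young functions for diagonal systems are also treated, by Laplace--Carleson embeddings, in \cite[Sec.~2.4]{JPPRS}.
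\end{example}

\begin{example}
This example uses no information on the semigroup. Let $\Sigma(A,B)$ be any $L^\infty$-ISS system on a space of finite cotype. On $(0,1)$ put $\omega(s)=\log(e^2/s)$ and $k(s)=1/(s\,\omega(s)^2)$. We regularize the control operator by
\[
\tilde Bz=\int_0^1k(s)T_{-1}(s)Bz\,ds,\qquad z\in U .
\]
We claim that $\Phi(r)=e^r-r-1$ is an iISS gain of $\Sigma(A,\tilde B)$.

By Fubini's theorem, the input operator of this system is $u\mapsto J(k*u)$, so the system is $L^\infty$-ISS. The functions $k$ and $\omega$ are nonincreasing, $\int_0^hk=1/\omega(h)$ and $\int_0^h\omega=h(\omega(h)+1)$. Splitting the convolution integral at $h\in(0,1)$ gives
\[
(k*\omega)(2h)\le\omega(h)\int_0^hk\,ds+k(h)\int_0^h\omega\,ds=1+\frac{\omega(h)+1}{\omega(h)^2}\le2 .
\]
As $w_\Phi\le\omega$ on $(0,1)$, the supremum \eqref{eq:W} for $\Sigma(A,\tilde B)$ is at most $2c(2)$. The claim follows from Theorem~\ref{thm:main}. It cannot be obtained by estimating $\|k*u\|_\infty$ in terms of $\|u\|_\Phi$, because $\omega\in L_\Phi(0,1)$ and $\int_0^1k\omega\,ds=\infty$.
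\end{example}

\section{Conclusions and outlook}\label{sec:concl}

On every Banach space, a Young function $\Phi$ is an iISS gain exactly if the system is $L_\Phi$-ISS. If the state space has finite cotype and $\Phi$ satisfies \eqref{L}, this is further equivalent to the weighted supremum norm estimate \eqref{eq:wiss}. Corollary~\ref{cor:cotype} and Proposition~\ref{prop:L} show that neither hypothesis can be dropped. On spaces of finite cotype, formula \eqref{eq:formula} provides a gain for every $L^\infty$-ISS system.

Two questions are not settled here. For Young functions that violate \eqref{L}, such as powers, Theorem~\ref{thm:test} gives a sufficient and a necessary condition which do not coincide, and we have no exact supremum norm criterion. We also do not determine for which spaces of cotype $q$ the endpoint $p=q$ is allowed in Theorems~\ref{thm:test} and~\ref{thm:group}.

\appendix
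\section{Young functions and Banach spaces}

A \emph{Young function} is a convex function $\Phi\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $\Phi(r)/r$ tends to $0$ as $r\searrow0$ and to $\infty$ as $r\to\infty$. For a strongly measurable $u\colon(0,t)\to U$ let
\[
\rho(u)=\int_0^t\Phi(\|u(s)\|)\,ds,\qquad\|u\|_\Phi=\inf\{k>0 : \rho(u/k)\le1\}.
\]
The space $L_\Phi(0,t;U)$ consists of all $u$ with $\|u\|_\Phi<\infty$, and $E_\Phi(0,t;U)$ is the closure of $L^\infty(0,t;U)$ in it. Both embed continuously in $L^1(0,t;U)$. We have $\|u\|_\Phi\le1$ if and only if $\rho(u)\le1$. Moreover, $\|u\|_\Phi\le1+\rho(u)$ and $\|\chi_F\|_\Phi=1/\Phi^{-1}(1/|F|)$. See \cite{KR} for these facts.

\begin{rem}\label{rem:norm}
For $a\ge1$, convexity gives $\Phi(r/a)\le\Phi(r)/a\le a\Phi(r)\le\Phi(ar)$. Hence multiplying $\Phi$ by a positive constant changes $\|\cdot\|_\Phi$ and $w_\Phi$ only by bounded factors, and it does not affect the convergence of \eqref{eq:test}. It also preserves \eqref{L} and the property of being a gain. So we may always assume that $\Phi(1)=1$.
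\end{rem}

Conditions of the form \eqref{L} go back to Lorentz \cite{Lo}, and they arise when Orlicz spaces are compared with Lorentz and Marcinkiewicz spaces. Condition \eqref{L} holds if $\Phi(r)$ equals $\exp(r^a)$ with $a>0$, or $r^{\log\log r}$, for large $r$. For any Young function $\Psi$ it holds for the majorant $\Phi=e^\Psi-1$, because then $\Phi(r)/\Phi(2r)\le e^{-\Psi(r)}$. The equivalences in the next lemma are classical, and we include the short proof.

\begin{lemma}\label{lem:L}
Let $\Phi$ be a Young function with $\Phi(1)=1$, and let $t_j$ be as in \eqref{eq:tj}. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ satisfies \eqref{L},
\item $\sum_{j\ge0}t_{j+m}/t_j<\infty$ for some $m\in\N$,
\item $w_\Phi\in L_\Phi(0,1)$.
\end{enumerate}
In this case, for every $\sigma>0$ there is $C$ such that
\begin{equation}\label{eq:fast}
t_{j+l}/t_j\le C2^{-\sigma l},\qquad j,l\ge0,
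\end{equation}
and for every $q\in[1,\infty)$ there is $n$ such that $\sum_{j\ge0}\sum_{l\ge n}2^l(t_{j+l}/t_j)^{1/q}<\infty$.
\end{lemma}

\begin{proof}
For $m\ge1$ and $r\in[2^j,2^{j+1}]$ we have
\[
\frac{t_{j+m+1}}{t_j}\le\frac{\Phi(r)}{\Phi(2^mr)}\le\frac{t_{j+m}}{t_{j+1}},
\]
which shows (i) $\Leftrightarrow$ (ii). By convexity $t_{j+1}\le t_j/2$, so $t_j/2\le|I_j|\le t_j$. For $j\ge m$ this gives
\[
\frac{t_j}{2t_{j-m}}\le\int_{I_j}\Phi(2^{-m}w_\Phi(s))\,ds\le\frac{t_j}{t_{j+1-m}},
\]
which shows (ii) $\Leftrightarrow$ (iii).

Now assume (ii) and put $\gamma_j=t_{j+m}/t_j\le1$. Then $t_{j+l}/t_j\le\prod_{0\le k<\lfloor l/m\rfloor}\gamma_{j+km}$. All but finitely many $\gamma_j$ are at most $2^{-\sigma m}$, and \eqref{eq:fast} follows.

Finally, take an integer $d\ge q$ and put $n=dm$. The inequality of arithmetic and geometric means gives
\[
\Big(\frac{t_{j+n}}{t_j}\Big)^{1/q}\le\Big(\prod_{k=0}^{d-1}\gamma_{j+km}\Big)^{1/d}\le\frac1d\sum_{k=0}^{d-1}\gamma_{j+km},
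\]
which is summable in $j$. By \eqref{eq:fast} with $\sigma=2q$,
\[
\sum_{l\ge n}2^l\Big(\frac{t_{j+l}}{t_j}\Big)^{1/q}\le C^{1/q}\Big(\frac{t_{j+n}}{t_j}\Big)^{1/q}\sum_{l\ge n}2^l4^{n-l}=2^{n+1}C^{1/q}\Big(\frac{t_{j+n}}{t_j}\Big)^{1/q}.
\]
Summing over $j$ completes the proof.
\end{proof}

A Banach space $X$ has \emph{cotype} $q\in[2,\infty)$ if there is $C_q$ such that
\begin{equation}\label{eq:cotype}
\Big(\sum_{i=1}^N\|x_i\|^q\Big)^{1/q}\le C_q\,2^{-N}\sum_{\varepsilon\in\{-1,1\}^N}\Big\|\sum_{i=1}^N\varepsilon_ix_i\Big\|
\end{equation}
for all $N$ and all $x_1,\dots,x_N\in X$. It has \emph{finite cotype} if this holds for some $q$. We write $q_X$ for the infimum of these $q$, with $q_X=\infty$ if there is none. Hilbert spaces have cotype $2$, and $L^p$-spaces with $1\le p<\infty$ have cotype $\max\{2,p\}$, which is optimal in infinite dimensions. The space $L^2(\T;Y)$ has the same cotypes as $Y$. A space of finite cotype does not contain $c_0$. See \cite[Ch.~11]{DJT}.

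\begin{theorem}[Bessaga--Pe{\l}czy\'nski \cite{BP}, Rosenthal \cite{Ro}]\label{thm:ros}
Let $\mathcal S$ be $c_0$ or $\ell^\infty$, with unit vectors $e_n$, and let $\Gamma\colon\mathcal S\to X$ be a bounded operator with $\inf_n\|\Gamma e_n\|>0$. Then there is an infinite set $\Lambda\subseteq\N$ such that $\Gamma$ is bounded below on the sequences in $\mathcal S$ that are supported in $\Lambda$.
\end{theorem}

\begin{theorem}[Maurey--Pisier \cite{MP}]\label{thm:MP}
Let $Y$ be an infinite-dimensional Banach space and $q=q_Y$. For every $n$ there are $y_1,\dots,y_n\in Y$ such that
\[
\|a\|_{\ell^q}\le\Big\|\sum_{j=1}^na_jy_j\Big\|\le2\|a\|_{\ell^q},\qquad a\in\R^n .
\]
\end{theorem}

For complex coefficients, the upper bound then holds with $4$ in place of $2$.

\begin{thebibliography}{99}

\bibitem{APS} S.~Arora, P.~Preu{\ss}ler and F.~L. Schwenninger, \emph{ISS and integral ISS coincide for linear systems with bounded inputs}, arXiv:2609.40348, 2026.

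\bibitem{BP} C.~Bessaga and A.~Pe{\l}czy\'nski, \emph{On bases and unconditional convergence of series in Banach spaces}, Studia Math. 17 (1958), 151--164.

\bibitem{DJT} J.~Diestel, H.~Jarchow and A.~Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.

\bibitem{HK} B.~H. Haak and P.~C. Kunstmann, \emph{Weighted admissibility and wellposedness of linear systems in Banach spaces}, SIAM J. Control Optim. 45 (2007), 2094--2118.

\bibitem{HJS} R.~Hosfeld, B.~Jacob and F.~L. Schwenninger, \emph{Characterization of Orlicz admissibility}, arXiv:2111.01514, 2021.

\bibitem{JNPS} B.~Jacob, R.~Nabiullin, J.~R. Partington and F.~L. Schwenninger, \emph{Infinite-dimensional input-to-state stability and Orlicz spaces}, SIAM J. Control Optim. 56 (2018), 868--889.

\bibitem{JPPRS} B.~Jacob, J.~R. Partington, S.~Pott, E.~Rydhe and F.~L. Schwenninger, \emph{Laplace--Carleson embeddings and infinity-norm admissibility}, Anal. Math. Phys. 16 (2026), no.~75; arXiv:2109.11465.

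\bibitem{JSZ} B.~Jacob, F.~L. Schwenninger and H.~Zwart, \emph{On continuity of solutions for parabolic control systems and input-to-state stability}, J. Differential Equations 266 (2019), 6284--6306.

\bibitem{KR} M.~A. Krasnosel'ski\u{\i} and Ya.~B. Ruticki\u{\i}, \emph{Convex Functions and Orlicz Spaces}, Noordhoff, Groningen, 1961.

\bibitem{Lo} G.~G. Lorentz, \emph{Relations between function spaces}, Proc. Amer. Math. Soc. 12 (1961), 127--132.

\bibitem{MP} B.~Maurey and G.~Pisier, \emph{S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach}, Studia Math. 58 (1976), 45--90.

\bibitem{Pisier} G.~Pisier, \emph{Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations}, Math. Ann. 276 (1986), 105--136.

\bibitem{PS} P.~Preu{\ss}ler and F.~L. Schwenninger, \emph{Implications of structured continuous maximal regularity}, arXiv:2605.12121, 2026.

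\bibitem{Ro} H.~P. Rosenthal, \emph{On relatively disjoint families of measures, with some applications to Banach space theory}, Studia Math. 37 (1970), 13--36.

\bibitem{So89} E.~D. Sontag, \emph{Smooth stabilization implies coprime factorization}, IEEE Trans. Automat. Control 34 (1989), 435--443.

\bibitem{So98} E.~D. Sontag, \emph{Comments on integral variants of ISS}, Systems Control Lett. 34 (1998), 93--100.

\bibitem{Stein} E.~M. Stein, \emph{On limits of sequences of operators}, Ann. of Math. 74 (1961), 140--170.

\bibitem{Zwart} H.~Zwart, \emph{Sufficient conditions for admissibility}, Systems Control Lett. 54 (2005), 973--979.

\end{thebibliography}

\end{document}
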